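\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Time-optimal vaccination in multigroup SIR models:
a single switch criterion, the order of the groups,
and the role of separable mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the classical SIR model, the fastest way to bring prevalence down to a
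threshold is to wait, possibly for no time, and then vaccinate at the maximal
rate. We prove that this structure holds in each group of a heterogeneous
population, for any number of groups. For constant rates the hypotheses are
that mixing is separable and that no group can be vaccinated faster than it
recovers. Susceptibility, infectivity and recovery may all differ between
groups, and a class of state-dependent rates is also covered. When the
groups have the same constant recovery rate and equal separate capacities,
and differ only in contact rate, their campaigns start in increasing order of
contact rate. The most connected group thus comes last. We also prove a
converse. For every positive mixing matrix of rank at least two, any
prescribed finite sequence of vaccination periods and pauses is forced on all
time-optimal controls of a suitable population, whose number of groups
depends on the sequence. Hence, for constant rates and vaccination no faster
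than recovery, the single switch property holds for all populations with a
given mixing matrix exactly when that matrix has rank one. If two classes mix
assortatively, however weakly, the counterexamples can have one recovery rate
and one capacity, and they persist for all sufficiently small thresholds.
Further examples show that neither of the other two structural hypotheses can
be dropped. In particular, the known criterion for one group with
state-dependent rates does not bound the number of switches for four groups.
\end{abstract}

\noindent\textbf{Keywords:} time-optimal vaccination, multigroup SIR model,
separable mixing, assortative mixing, bang-bang control, Pontryagin maximum
principle

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49K15, 49K30, 92D30

\section{Introduction}\label{sec:intro}

The duration of an outbreak matters in its own right when trade or movement
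restrictions stay in force until the infection has disappeared. This leads to
the \emph{minimum eradication time} problem: choose a vaccination rate that
brings prevalence to a prescribed level as early as possible. Its solution can
differ sharply from the policy that minimizes infections, because early
vaccination slows the depletion of susceptibles and may prolong the epidemic.

For the SIR model with constant rates, \citet{Bolzoni2017} proved that a
time-optimal control switches at most once, from no vaccination to maximal
vaccination. They also showed that a delay cannot be optimal if the maximal
vaccination rate exceeds the recovery rate. \citet{Hynd2021} characterized the
switching time by dynamic programming, and \citet{JangKim2023} studied the
Hamilton--Jacobi equation for time-dependent rates. \citet{PJK2026} extended
the single switch theorem to rates $\beta(S,I)$ and $\gamma(S,I)$ satisfying
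$\beta+I\partial_I\beta>0$ and $G:=\partial_S(\beta S-\gamma)>0$. They found
numerically that two switches can do better than one when $G$ changes sign.

Heterogeneity of contacts is one of the motivations that \citet{PJK2026} give
for state-dependent rates. A planar model can only imitate it. Infection
removes the most exposed individuals first and vaccination need not, so the
total susceptible fraction does not determine transmission. A planar model
also cannot say which individuals should be vaccinated first. We therefore ask
whether the single switch structure survives when the heterogeneity is modeled
explicitly.

Multigroup vaccination has mostly been studied for other objectives. To
prevent spread on a network one targets the most connected individuals
\citep{PSV2002}. \citet{GavishKatriel2022} showed that this priority can be
reversed for a leaky vaccine allocated before an epidemic with a large
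reproduction number. \citet{MoschenAronna2025} obtained bang-bang policies for
metapopulations with linear costs on a fixed horizon. \citet{Lashari2018}
studied the duration of an epidemic on a random graph and the effect of prior
vaccination on it. We know of no earlier result on the structure of
time-optimal vaccination with more than one group.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=16pt]
\item We prove that every time-optimal control has at most one switch in each
group, for any number of groups with separate capacities
(Theorem~\ref{thm:single}). The hypotheses are a common force of infection,
transmission coefficients that do not decrease with the susceptible fraction,
and a bound on the speed of vaccination relative to removal. Under a shared
capacity each group still has a single opening time, and total effort is a
nondecreasing step function.

\item For constant susceptibilities and a common constant recovery rate, we
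order the switching times. A group that is at least as susceptible and as
infectious as another, and has at least its capacity, does not start earlier
(Theorem~\ref{thm:order}). The $n$ switching times can all be positive and
distinct. A campaign that cannot distinguish between groups also has at most
one switch if susceptibility and infectivity are similarly ordered.

\item We show that if any one of the three hypotheses is removed, arbitrary
finite schedules can be forced (Theorem~\ref{thm:universal}). This
characterizes the positive mixing matrices for which the single switch
property holds in all populations with constant rates and slow vaccination:
they are the matrices of rank one (Corollary~\ref{cor:rank}). Under
assortative mixing the failure occurs with a common recovery rate and for all
small thresholds (Theorem~\ref{thm:assort}). All these examples are analytic
and concern global optima.
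\end{itemize}

The proof of \citet{PJK2026} evaluates the Hamiltonian at a zero of the
infected costate, and we borrow this use of the Hamiltonian. With several
groups the infected costates vanish at different times, so the evaluation no
longer determines a sign. The new step is to split the Hamiltonian into one
term per group and to compare each term at two consecutive zeros of the
marginal cost of the force of infection.

\medskip
\noindent\textbf{Organization.}
The model is stated in Section~\ref{sec:problem}. The single switch theorem is
proved in Section~\ref{sec:PMP}, and the order of the groups is determined in
Section~\ref{sec:order}. Section~\ref{sec:outside} contains the converse
results.

\section{Problem formulation}\label{sec:problem}

\subsection{Controlled multigroup dynamics}

For $i=1,\dots,n$ consider
\begin{equation}\label{eq:model}
\begin{cases}
\dot S_i=-\varphi_i(S_i)F_i(I)-u_i(t)S_i,\\
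\dot I_i=\varphi_i(S_i)F_i(I)-r_i(I_i),
\end{cases}
\qquad u(t)\in\cU,
\end{equation}
where $I=(I_1,\dots,I_n)$, $\varphi_i(x)=\beta_i(x)x$ and
$r_i(x)=\gamma_i(x)x$. The function $F_i$ is the force of infection on
group~$i$, and $J_i:=\varphi_i(S_i)F_i(I)$ is its incidence. Controls are
measurable. With total prevalence $P:=\sum_iI_i$, the objective is to minimize
\[
T=\inf\{t\ge0:\ P(t)\le\varepsilon\}.
\]
The following conditions are in force throughout.

\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item $\beta_i$ and $\gamma_i$ are positive and $C^1$ on $[0,1]$. Each $F_i$
is $C^1$ on $[0,1]^n$, with $F_i(0)=0$ and $\partial_kF_i>0$ for all $k$.
\item $S_i(0)>0$, $I_i(0)>0$, $\sum_i(S_i(0)+I_i(0))\le1$, and
$0<\varepsilon<P(0)$.
\item $\cU$ is a compact convex subset of $\prod_i[0,\nu_i]$ that contains a
vector with positive entries.
\end{enumerate}
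\end{assumption}

We say that the \emph{rates are constant} if all $\beta_i$ and $\gamma_i$ are
constant. We call $\cU$ a \emph{lower set} if $0\le v\le u\in\cU$ implies
$v\in\cU$. The main examples are \emph{separate capacities},
$\cU=\prod_i[0,\nu_i]$, and a \emph{shared capacity},
\begin{equation}\label{eq:shared}
\cU=\Bigl\{u\in\prod_i[0,\nu_i]:\ \sum_iN_iu_i\le\bar v\Bigr\},
\qquad N_i,\bar v>0 .
\end{equation}

All compartments stay positive and their sum is nonincreasing, so solutions
are global. Under a constant control with positive entries each $S_i$ tends to
zero. Since $F_i(I)=O(P)$, the prevalence then decays exponentially, and the
target is reached. The velocity sets are compact and convex, so a time-optimal
control exists by the theorem of \citet{Filippov1962}.

\subsection{The structural conditions}

Write $e_i(x):=x\varphi_i'(x)/\varphi_i(x)=1+x\beta_i'(x)/\beta_i(x)$.

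\begin{assumption}[Structural conditions]\label{ass:struct}
For every $i$,
\begin{enumerate}[label=(H\arabic*)]
\item $F_i=F$ does not depend on $i$;
\item $\beta_i'\ge0$, that is, $e_i\ge1$;
\item $\nu_ie_i(x)\le r_i'(y)$ for all $x,y\in[0,1]$.
\end{enumerate}
\end{assumption}

\begin{rem}
For constant rates and $F=\sum_kc_kI_k$, system \eqref{eq:model} is the
multigroup SIR model with separable mixing \citep{DHM1990}, susceptibilities
$\beta_i$ and infectivities $c_i$. Proportionate mixing is the case in which
$\beta_i$ and $c_i$ are both proportional to the contact rate of group~$i$.
Here (H2) is automatic and (H3) reads $\nu_i\le\gamma_i$. For one group this
is the only regime in which a delay can be optimal \citep{Bolzoni2017}. A
nonlinear $F$ allows saturation and behavioral responses, and a nonlinear
$r_i$ allows removal to depend on case load.
\end{rem}

\section{Pontryagin analysis and the single switch structure}\label{sec:PMP}

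Fix a time-optimal control $u$ with eradication time $T$. All functions of the
state are evaluated along its trajectory.

\subsection{Hamiltonian and adjoint system}

The control $u$ minimizes $P(T)$ on the fixed interval $[0,T]$, because a
control with $P(T)<\varepsilon$ would reach the target earlier. We apply the
maximum principle \citep{Pontryagin1962} to this autonomous problem. Its
endpoint is free, so the extremal is normal. Let $\lambda_i$ and $q_i$ be the
costates of $S_i$ and $I_i$, and put
\[
\sigma_i:=S_i\lambda_i,\qquad w_i:=\varphi_i(S_i)(q_i-\lambda_i).
\]
The maximum principle states that
\begin{align}
\dot\lambda_i&=(\varphi_i'F_i+u_i)\lambda_i-\varphi_i'F_i\,q_i,
&\lambda_i(T)&=0,\label{eq:lambda}\\
\dot q_i&=r_i'q_i-\sum_kw_k\,\partial_iF_k,
&q_i(T)&=1,\label{eq:q}
\end{align}
that
\begin{equation}\label{eq:max}
u(t)\cdot\sigma(t)=M(t):=\max_{v\in\cU}v\cdot\sigma(t)
\qquad\text{for a.e. }t,
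\end{equation}
and that the minimized Hamiltonian
\begin{equation}\label{eq:H}
H=\sum_iF_iw_i-\sum_ir_iq_i-M
\end{equation}
is constant on $[0,T]$. With separate capacities, \eqref{eq:max} gives
$u_i=\nu_i$ where $\sigma_i>0$ and $u_i=0$ where $\sigma_i<0$.

We record three consequences. Integrating \eqref{eq:lambda} gives
\begin{equation}\label{eq:lambda_int}
\lambda_i(t)=\int_t^T(\varphi_i'F_i\,q_i)(s)
\exp\Bigl(-\int_t^s(\varphi_i'F_i+u_i)\Bigr)\de s .
\end{equation}
Differentiating $S_i\lambda_i$ and using $S_i\varphi_i'F_i=e_iJ_i$ gives
\begin{equation}\label{eq:sigma}
\dot\sigma_i=J_i\bigl[(e_i-1)\lambda_i-e_iq_i\bigr].
\end{equation}
If $\beta_i$ is constant, it follows that
\begin{equation}\label{eq:const}
\sigma_i(t)=\int_t^TJ_iq_i\,\de s,\qquad
w_i=\beta_i(S_iq_i-\sigma_i),\qquad
\dot w_i=\beta_iS_i(\dot q_i-u_iq_i).
\end{equation}

\subsection{Splitting the Hamiltonian by groups}

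Under (H1) the infected costates are all driven by
\[
\Omega:=\sum_kw_k ,
\]
the marginal cost of the force of infection. Equation \eqref{eq:q} becomes
\begin{equation}\label{eq:q_sep}
\frac{\de}{\de t}\Bigl(q_i\,e^{-\int_0^tr_i'}\Bigr)
=-\Omega\,\partial_iF\,e^{-\int_0^tr_i'} .
\end{equation}
Define
\[
K_i(t):=r_i(I_i(t))\,q_i(t)-\int_t^Tu_i\dot\sigma_i\,\de s .
\]

\begin{lem}\label{lem:split}
Assume (H1) and (H2). Suppose that $\cU$ is a lower set or that all $\beta_i$
are constant. Then
\begin{equation}\label{eq:balance}
F\Omega=H+\sum_iK_i\qquad\text{on }[0,T],
\end{equation}
and, almost everywhere,
\begin{align}
u_i\dot\sigma_i&\ge-u_ie_iJ_iq_i,\label{eq:usigma}\\
\dot K_i&\ge(r_i'-u_ie_i)J_iq_i-r_i\,\Omega\,\partial_iF .\label{eq:Kdot}
\end{align}
\end{lem}

\begin{proof}
The function $M$ is Lipschitz and $M(T)=0$. For a.e.\ $t$, the function
$s\mapsto M(s)-u(t)\cdot\sigma(s)$ is nonnegative and vanishes at $s=t$. Hence
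$\dot M=u\cdot\dot\sigma$ a.e., and \eqref{eq:H} gives \eqref{eq:balance}.

If $\cU$ is a lower set, \eqref{eq:max} forces $u_i=0$ where $\lambda_i<0$. If
$\beta_i$ is constant, then $e_i=1$. In both cases $u_i(e_i-1)\lambda_i\ge0$,
so \eqref{eq:sigma} gives \eqref{eq:usigma}. Finally,
\[
\frac{\de}{\de t}(r_iq_i)
=r_i'(J_i-r_i)q_i+r_i(r_i'q_i-\Omega\,\partial_iF)
=r_i'J_iq_i-r_i\,\Omega\,\partial_iF .
\]
Adding \eqref{eq:usigma} proves \eqref{eq:Kdot}.
\end{proof}

\subsection{Sign structure of the costates and one switch per group}

Inequality \eqref{eq:Kdot} is useful only while $q_i\ge0$, and $K_i$ need not
be monotone where $q_i<0$. There we compare its endpoint values instead.

\begin{lem}\label{lem:sign}
In the setting of Lemma~\ref{lem:split}, assume also (H3). Then either all
$q_i$ are positive on $[0,T]$, or there is $t_1\in(0,T)$ such that
\begin{equation}\label{eq:Omega_sign}
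\Omega<0\ \text{on }[0,t_1),\qquad \Omega\ge0\ \text{on }[t_1,T].
\end{equation}
In particular, each $q_i$ has at most one zero. It is negative before this
zero and positive after it.
\end{lem}

\begin{proof}
Suppose that some infected costate vanishes. Let $s<T$ be the largest time at
which this happens, say $q_k(s)=0$.

\emph{The final interval.} On $[s,T]$ all $q_i$ are nonnegative. By
\eqref{eq:balance}, \eqref{eq:Kdot} and (H3),
\[
\frac{\de}{\de t}(F\Omega)\ge-a\,F\Omega,
\qquad a:=\frac1F\sum_ir_i\,\partial_iF .
\]
Thus $F\Omega\exp(\int_0^ta)$ is nondecreasing on $[s,T]$. If $\Omega(s)\ge0$,
then $\Omega\ge0$ on $[s,T]$, and \eqref{eq:q_sep} gives $q_k(s)>0$, which is
false. Hence $\Omega(s)<0$, while $\Omega(T)=\sum_i\varphi_i>0$. So there is
$t_1\in(s,T)$ with $\Omega<0$ on $[s,t_1)$ and $\Omega\ge0$ on $[t_1,T]$. We
have $\Omega(t_1)=0$ and $q_i(t_1)>0$ for all $i$.

\emph{No earlier zero.} Suppose that $\Omega$ vanishes in $[0,s)$, and let
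$t_2$ be its largest zero there. Then $\Omega<0$ on $(t_2,t_1)$. Fix $i$. By
\eqref{eq:q_sep} there is $z_i\in[t_2,t_1)$ with $q_i<0$ on $[t_2,z_i)$ and
$q_i>0$ on $(z_i,t_1]$. On $(z_i,t_1)$, \eqref{eq:Kdot} and (H3) give
$\dot K_i>0$, so $K_i(t_1)>K_i(z_i)$. If $z_i>t_2$, then $q_i(z_i)=0$ and
\[
K_i(z_i)-K_i(t_2)
=-(r_iq_i)(t_2)+\int_{t_2}^{z_i}u_i\dot\sigma_i\,\de t>0
\]
by \eqref{eq:usigma}. Therefore $K_i(t_1)>K_i(t_2)$ for every $i$. This
contradicts \eqref{eq:balance}, since $\Omega(t_1)=\Omega(t_2)=0$.

This proves \eqref{eq:Omega_sign}. By \eqref{eq:q_sep}, the function
$q_i\exp(-\int_0^tr_i')$ is then positive on $[t_1,T]$ and strictly increasing
on $[0,t_1]$, which gives the last assertion.
\end{proof}

\begin{thm}\label{thm:single}
Assume (H1)--(H3) and let $\cU$ be a lower set. For every time-optimal control
there are $\tau_1,\dots,\tau_n\in[0,T)$ such that $\sigma_i<0$ on $[0,\tau_i)$
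and $\sigma_i>0$ on $(\tau_i,T)$. Consequently, for a.e.\ $t\in[0,T]$:
\begin{enumerate}[label=(\roman*)]
\item with separate capacities,
\[
u_i(t)=\begin{cases}0,&t<\tau_i,\\ \nu_i,&t>\tau_i;\end{cases}
\]
\item with the shared capacity \eqref{eq:shared}, $u_i(t)=0$ for $t<\tau_i$,
and
\[
\sum_iN_iu_i(t)=\min\Bigl\{\bar v,\ \sum_{i:\,\tau_i<t}N_i\nu_i\Bigr\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
By (H2), $\varphi_i'>0$. By \eqref{eq:lambda}, the function
$\lambda_i\exp(-\int_0^t(\varphi_i'F+u_i))$ vanishes at $T$, and its derivative
has the sign of $-q_i$. If $q_i$ has no zero, this function is positive on
$[0,T)$. If $q_i$ vanishes at $z_i$, then by Lemma~\ref{lem:sign} the function
is positive on $[z_i,T)$ and strictly increasing on $[0,z_i]$. It has the sign
of $\sigma_i$, so $\tau_i$ exists.

By \eqref{eq:max}, a coordinate of $u(t)$ with $\sigma_i(t)<0$ vanishes, and a
coordinate with $\sigma_i(t)>0$ cannot be increased within $\cU$. This gives
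(i) and (ii).
\end{proof}

\begin{rem}
With separate capacities, the control problem reduces to a minimization over
$n$ starting times. With a shared capacity, total effort never decreases, but
the theorem does not say how it is divided among the groups with $\tau_i<t$.
For $n=1$ the theorem of \citet{PJK2026} is more general than
Theorem~\ref{thm:single}, since it needs neither (H2) nor (H3).
Theorem~\ref{thm:universal} shows that neither can be omitted for general $n$.
\end{rem}

\subsection{Two cases without the speed condition}

The next proposition complements Theorem~\ref{thm:single} for fast
vaccination. For $n=1$ both parts go back to \citet{Bolzoni2017}.

\begin{prop}\label{prop:fast}
Assume constant rates and separate capacities.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma_i=\gamma$ and $F_i=g(P)$ for all $i$, then the conclusion of
Theorem~\ref{thm:single}(i) holds for arbitrary capacities.
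\item If $\nu_i\ge\gamma_i$ for all $i$, then, for arbitrary $F_i$, every
time-optimal control has $u_i=\nu_i$ a.e.\ on $[0,T]$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) All $q_i$ equal one function $q$. Suppose that it has a zero, and let $z$
be the largest. By \eqref{eq:const}, $\Omega(z)=-\sum_i\beta_i\sigma_i(z)<0$,
so $\dot q(z)>0$. Suppose that $z'<z$ is the preceding zero. Then $q<0$ on
$(z',z)$, so $\sigma_i(z')<\sigma_i(z)$ for all $i$ and $M(z')\le M(z)$. Now
\eqref{eq:H} gives $(F\Omega)(z')\le(F\Omega)(z)<0$. Hence $\dot q(z')>0$, a
contradiction. Thus $q<0$ on $[0,z)$, and the proof of
Theorem~\ref{thm:single} applies.

(ii) All $w_i(T)$ are positive. Suppose that $s$ is the largest time at which
some $w_i$ vanishes. On $[s,T]$, \eqref{eq:q} gives $q_i>0$ for all $i$, so
$u_i=\nu_i$ and
$\dot w_i\le\beta_iS_i(\gamma_i-\nu_i)q_i\le0$ by \eqref{eq:const}. Then
$w_i(s)\ge w_i(T)>0$ for all $i$, a contradiction. Hence all $w_i$, $q_i$ and
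$\sigma_i$ are positive on $[0,T)$.
\end{proof}

\section{The order of the groups}\label{sec:order}

In this section the rates are constant and
\begin{equation}\label{eq:special}
\gamma_i=\gamma,\qquad \nu_i\le\gamma,\qquad
F_i=F=g\Bigl(\sum_kc_kI_k\Bigr),\qquad c_k>0 .
\end{equation}
Conditions (H1)--(H3) hold, and \eqref{eq:q_sep} gives
\begin{equation}\label{eq:theta}
q_i(t)=e^{-\gamma(T-t)}\bigl(1+c_i\theta(t)\bigr),\qquad
\theta(t):=\int_t^Te^{\gamma(T-s)}g'\,\Omega\,\de s .
\end{equation}

\begin{thm}\label{thm:order}
Assume constant rates and \eqref{eq:special}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the capacities are separate. If $\beta_i\le\beta_k$,
$c_i\le c_k$ and $\nu_i\le\nu_k$, then every time-optimal control has
$\tau_i\le\tau_k$. The inequality is strict if $\tau_i>0$ and
$(\beta_i,c_i,\nu_i)\ne(\beta_k,c_k,\nu_k)$.
\item Suppose that $\cU=\{(v,\dots,v):0\le v\le\nu\}$ with $\nu\le\gamma$, and
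that $(\beta_i-\beta_k)(c_i-c_k)\ge0$ for all $i,k$. Then every time-optimal
control is bang-bang with at most one switch, from $v=0$ to $v=\nu$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) There is nothing to prove if $\tau_i=0$. Suppose that $\tau_i>0$ and
$\tau_k\le\tau_i$. Then $\int_{\tau_i}^TJ_iq_i=\sigma_i(\tau_i)=0$, so $q_i$
changes sign, from negative to positive, at some $z\in(\tau_i,T)$. Both groups
are vaccinated at capacity on $[\tau_i,T]$. There the ratio
$R:=c_kJ_k/(c_iJ_i)$ satisfies
\[
\dot R/R=-(\beta_k-\beta_i)F-(\nu_k-\nu_i)\le0 .
\]
Also $q_k/c_k\le q_i/c_i$ by \eqref{eq:theta}. Hence
\[
0\le\sigma_k(\tau_i)=\int_{\tau_i}^TJ_kq_k\,\de t
\le\int_{\tau_i}^TR\,J_iq_i\,\de t
\le R(z)\int_{\tau_i}^TJ_iq_i\,\de t=0 .
\]
All three inequalities are equalities. The first gives $\tau_k=\tau_i$ and the
second gives $c_k=c_i$. The third makes $R$ constant, so $\beta_k=\beta_i$ and
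$\nu_k=\nu_i$.

(ii) The switching function is $\sum_i\sigma_i$. By \eqref{eq:const} and
\eqref{eq:theta},
\[
\sum_i\sigma_i(t)=\int_t^Te^{-\gamma(T-s)}\Bigl(\sum_iJ_i\Bigr)
(1+\bar c\,\theta)\,\de s,
\qquad \bar c:=\frac{\sum_ic_iJ_i}{\sum_iJ_i}.
\]
If all $q_i$ are positive, so is the integrand. Otherwise
\eqref{eq:Omega_sign} holds, so $\theta$ is strictly increasing on $[0,t_1]$
and nonnegative on $[t_1,T]$. With $\pi_i:=J_i/\sum_kJ_k$,
\[
\dot{\bar c}=-\frac F2\sum_{i,k}\pi_i\pi_k(\beta_i-\beta_k)(c_i-c_k)\le0 .
\]
Thus $\{\theta<0\}$ is an initial interval on which $\bar c\,\theta$ is
strictly increasing. The integrand therefore has at most one zero, and is
negative before it and positive after it. The same follows for
$\sum_i\sigma_i$ on $[0,T)$.
\end{proof}

Under proportionate mixing with equal capacities, part (i) orders all the
groups by contact rate. We next show that this order can be strict throughout.

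\begin{prop}\label{prop:distinct}
For every $n$ there is a population satisfying \eqref{eq:special}, with
proportionate mixing, contact rates $c_1<\dots<c_n$ and equal separate
capacities, in which every time-optimal control has
$0<\tau_1<\dots<\tau_n$.
\end{prop}

\begin{proof}
Start with one group, $F=I$, $\beta=3$, $\gamma=1$, $I(0)=1/10$ and
$S(0)=x\in[1/2,9/10]$. Without vaccination, the limit $S_\infty<1/3$ of $S$
satisfies $3S_\infty-\log S_\infty=3x-\log x+3/10$, so it is strictly
decreasing in $x$. As $\varepsilon\to0$, the eradication time is asymptotic to
$\log(1/\varepsilon)/(1-3S_\infty)$. Fix $\varepsilon$ so small that this time
is smaller at $x=9/10$ than at $x=1/2$.

Under any control $\dot I/I$ is strictly decreasing, so the target is crossed
transversally. The eradication time $W$ under $u\equiv\nu$ is therefore $C^1$
in $\nu$ and the initial state. We can thus fix $x$ and $\nu\in(0,1)$ with
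$\partial_SW<0$. Delaying vaccination by $\tau$ changes the eradication time
by $\nu x\,\partial_SW\,\tau+o(\tau)$, as in \citet{Hynd2021} and
\citet{PJK2026}. So immediate vaccination is not optimal.

Now split the population into $n$ equal groups with $\beta_i=3c_i$ and
$F=\sum_kc_kI_k$, where $c_1<\dots<c_n$ all tend to $1$. Suppose that along
such a sequence there are optimal controls with $\tau_1=0$. In the limit
population $\dot P/P$ is strictly decreasing, so its optimal trajectories
cross the target transversally. Hence the upper limit of the optimal times is
at most the optimal time of the limit population. A subsequential limit of the
switching times thus defines an optimal control with $\tau_1=0$ for $n$
identical groups. By Theorem~\ref{thm:order}(i) all its switching times
vanish, a contradiction. So $\tau_1>0$ when the $c_i$ are close to $1$, and
Theorem~\ref{thm:order}(i) gives the remaining inequalities.
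\end{proof}

\section{Arbitrary schedules outside the structural regime}\label{sec:outside}

Capacities are separate throughout this section.

\begin{defn}
A \emph{schedule} is a pair of disjoint nonempty compact sets
$E_0,E_1\subset(0,1)$. A function \emph{fits} the schedule if it is negative
on $E_0$ and positive on $E_1$. A problem \emph{forces} the schedule if its
optimal time exceeds $\max(E_0\cup E_1)$ and there is a group $i$ such that
every time-optimal control has $u_i=0$ a.e.\ on $E_0$ and $u_i=\nu_i$ a.e.\ on
$E_1$.
\end{defn}

Interlaced finite unions of intervals give schedules that require any desired
number of switches.

\begin{defn}
Let $C$ be a square matrix with positive entries, whose indices we call
classes. A population \emph{mixes according to $C$} if its rates are constant
and
\begin{equation}\label{eq:mixing}
F_i(I)=\sum_kC_{\ell(i)\ell(k)}\,c_kI_k
\end{equation}
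for some infectivities $c_k>0$ and some assignment $\ell$ of groups to classes.
A class may contain any number of groups.
\end{defn}

\subsection{A driver, receivers and a probe}\label{subsec:construction}

Multiplying $(S_i,I_i)$ by a positive constant depending on $i$ preserves the
form of \eqref{eq:model} and \eqref{eq:mixing} and each of (H1)--(H3). We may
therefore ignore the bound on the total population and replace $P$ by
$\sum_id_iI_i$ with weights $d_i>0$. The terminal condition becomes
$q_i(T)=d_i$.

Positive row and column factors of $C$ can be absorbed in $\beta_i$ and $c_k$.
We thus assume that the first row and the first column of $C$ consist of ones.
If $C$ has rank at least two, some entry $\chi:=C_{\alpha\alpha'}$ then differs
from $1$. For $C=(1)$ we set $\alpha=\alpha'=1$ and $\chi=1$.

Our examples use \eqref{eq:mixing} and depend on a parameter
$\delta\in(0,1]$. They have three kinds of groups, indexed from $0$.
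\begin{itemize}[leftmargin=16pt]
\item The \emph{driver}, $i=1$, lies in class $1$. It has $c_1=1$,
$\beta_1=\delta$, $S_1(0)=\kappa/\delta$ and $I_1(0)=1$. We write
$X:=\delta S_1$.
\item The \emph{receivers}, $i\ge2$, lie in class $1$ or class $\alpha$. They
have $c_i=\delta$ and constant $\gamma_i$.
\item The \emph{probe}, $i=0$, lies in class $\alpha'$. It has constant rates,
$c_0=\delta$, $S_0(0)=I_0(0)=1$ and weight $d_0=\delta\hat d$. We write
$(\hat q,\hat\sigma):=(q_0,\sigma_0)/\delta$.
\end{itemize}
The schedule will be forced on the probe. We use $\sigma_1$ in place of
$\lambda_1$, so that $w_1=Xq_1-\delta\sigma_1$ and
$w_0=\delta\beta_0(S_0\hat q-\hat\sigma)$. In these variables the state and
adjoint equations extend continuously to $\delta=0$. There $F_i=I_1$ for all
$i$, the receivers have $\dot q_i=\gamma_iq_i$, and
\begin{equation}\label{eq:limit}
\begin{aligned}
\dot X&=-u_1X, &\qquad \dot I_1&=(X-\gamma_1)I_1,\\
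\dot q_1&=\gamma_1q_1-(Xq_1+A+B), &\qquad
\dot{\hat q}&=\gamma_0\hat q-\omega,\qquad \omega:=Xq_1+A+\chi B .
\end{aligned}
\end{equation}
Here $A$ is the sum of the $w_i$ over the receivers in class $1$, and $B$ is
the sum over the other receivers. We put $\Lambda(t):=\int_0^tI_1$.

A \emph{reference configuration} consists of a driver and a nonempty finite
set of receivers with $\varphi_i'>0$, at $\delta=0$ and with terminal time
$1$. All controls are zero, except that one \emph{distinguished} receiver may
be vaccinated at a constant rate $\nu_*$. Thus $X=\kappa$ and
$I_1=e^{(\kappa-\gamma_1)t}$, and $\omega$ is a continuous function on $[0,1]$.

\begin{lem}\label{lem:probe}
Suppose that $\omega$ fits a schedule for some reference configuration. Give
the distinguished receiver capacity $\nu_*$ and all other groups capacity
$\delta$. Then the probe, the threshold and the initial prevalence of one
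receiver can be chosen so that the schedule is forced for all small
$\delta>0$.
\end{lem}

\begin{proof}
Take $\hat d=\delta$ and $\beta_0=\gamma_0=N$. In the reference configuration,
\[
\hat q(t)=\int_t^1e^{-N(s-t)}\omega(s)\,\de s,\qquad
\frac{\hat\sigma(t)}{S_0(t)}
=\int_t^1NI_1(s)e^{-N(\Lambda(s)-\Lambda(t))}\hat q(s)\,\de s .
\]
As $N\to\infty$, the functions $N\hat q$ are uniformly bounded and converge to
$\omega$ locally uniformly on $[0,1)$. Hence so do the functions
$N\hat\sigma/S_0$. Fix $N$ such that $\hat\sigma$ fits the schedule.

At $\delta=0$ the initial prevalence of a receiver has no effect on the
costates. Make it so large for one receiver that the weighted prevalence
$\bar P$ of the reference trajectory is strictly decreasing on $[0,2]$. Set
$\varepsilon:=\bar P(1)$.

Let $\delta\to0$, with an arbitrary optimal control for each $\delta$. Maximal
vaccination gives trajectories that converge to the reference trajectory, so
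$T\le2$ for small $\delta$. By Gronwall's inequality the rescaled states and
costates are bounded uniformly in $\delta$. Each receiver therefore has
$q_i=d_ie^{-\gamma_i(T-t)}+O(\delta)>0$. By \eqref{eq:lambda_int}, the
distinguished receiver is vaccinated at rate $\nu_*$ throughout. All other
controls are $O(\delta)$. Hence the optimal trajectories approach the
reference trajectory uniformly on $[0,T]$, and $T\to1$ because $\bar P$ is
strictly decreasing. The costates then converge as well, so $\hat\sigma$ fits
the schedule for small $\delta$.
\end{proof}

\begin{lem}\label{lem:receivers}
In a reference configuration, sums of the functions $w_i$ over finite families
of unvaccinated receivers with constant rates approximate
\begin{enumerate}[label=(\roman*)]
\item every positive constant, uniformly on $[0,1]$;
\item if $\kappa>\gamma_1$, every continuous nondecreasing function on
$[0,1]$, both in $L^1(0,1)$ and locally uniformly on $(0,1)$.
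\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:const}, such a receiver has
\[
w_i(t)=a\Bigl(f(1)-\gamma_i\int_t^1f\,\de s\Bigr),\qquad
f(t):=e^{\gamma_it-\beta_i\Lambda(t)},
\]
where $a=\beta_iS_i(0)d_ie^{-\gamma_i}$ can be any positive number. Letting
$\gamma_i\to0$ proves (i).

If $\kappa>\gamma_1$, then $\Lambda$ is strictly convex. Given $t_*\in(0,1)$,
take $\gamma_i=\beta_iI_1(t_*)$, normalize $a\gamma_i\int_0^1f=1$, and let
$\beta_i\to\infty$. The function $\beta_i^{-1}\log f$ is fixed and strictly
concave, with its maximum at $t_*$. Hence $af(1)\to0$, the probability density
$a\gamma_if$ concentrates at $t_*$, and $w_i\to-\mathbf 1_{[0,t_*)}$ in $L^1$.
Nonnegative combinations of these limits and of the constant $1$ approximate
every continuous nondecreasing function in $L^1$. The approximating sums are
nondecreasing and the limit is continuous, so the convergence is also locally
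uniform on $(0,1)$.
\end{proof}

\subsection{None of the three conditions can be dropped}

\begin{thm}\label{thm:universal}
Every schedule is forced by some problem in each of the following classes.
\begin{enumerate}[label=(\alph*)]
\item The population mixes according to a given positive matrix $C$ of rank at
least two, and $\nu_i\le\gamma_i$ for all $i$.
\item The rates are constant, (H1) holds with $F$ linear, and
$\nu_i\le\gamma_i$ for all groups but one.
\item There are four groups, (H1) and (H3) hold with $F$ linear, and all rates
are constant except one $\beta_i$, which satisfies $(\beta_i(x)x)'>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix a smooth function $h$ that fits the schedule. By Lemma~\ref{lem:probe} it
suffices to find in each case a reference configuration whose $\omega$ fits
the schedule. The capacities $\delta$ are below all recovery rates for small
$\delta$. If $A$ and $B$ are approximated as in Lemma~\ref{lem:receivers}(ii),
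then by \eqref{eq:limit} $q_1$ is approximated uniformly on $[0,1]$, and
$\omega$ uniformly on $E_0\cup E_1$.

\emph{(a)} Let $\gamma_1=1$. Put $Q(t):=e^{-t}$ if $\chi>1$, and
$Q(t):=8-e^{2t}$ if $\chi<1$. In both cases $Q>0$ and $\dot Q<0$ on $[0,1]$,
and $(Q-\dot Q)/(1-\chi)$ has a positive derivative. Define
\[
B:=\frac{Q-\dot Q-\eta h}{1-\chi},\qquad A:=Q-\dot Q-B-\kappa Q .
\]
Choose $\eta>0$ so small that $B$ is increasing, and then $\kappa>1$ so large
that $A$ is increasing. With $d_1=Q(1)$, equations \eqref{eq:limit} give
$q_1=Q$ and
\[
\omega=Q-\dot Q-(1-\chi)B=\eta h .
\]
It remains to approximate $A$ and $B$ by Lemma~\ref{lem:receivers}(ii).

\emph{(b)} Let $C=(1)$, so that $B=0$, and let $\gamma_1=1$ and $\kappa=2$.
Take a distinguished receiver with constant rates and
$\gamma_*=1<\nu_*=2$. By \eqref{eq:const}, $\dot w_*<0$ on $[0,1]$. Let $Q$
solve $Q-\dot Q=h$ with $Q(1)=1$, and put $A:=\eta(h-2Q)$ and $d_1:=\eta$.
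Then $q_1=\eta Q$ and $\omega=\eta h$. For small $\eta>0$ the function $A-w_*$
is increasing, and Lemma~\ref{lem:receivers}(ii) supplies the other receivers.

\emph{(c)} Let $C=(1)$, $d_1=1$ and $\kappa=\gamma_1$, so that $I_1\equiv1$.
Take a distinguished receiver with $\nu_*=1$, $S_*(0)=1$ and
$\beta_*=1-\eta\psi$. Here $\psi$ is smooth with compact support in
$(0,\infty)$, and $\psi(e^{-2t})=h(t)$ on $[0,1]$. As $\eta\to0$ we have
$S_*(t)\to e^{-2t}$ uniformly. Fix $\eta>0$ so small that $\beta_*>0$,
$\varphi_*'>0$, $e_*\le2$, and $1-\beta_*(S_*(t))$ fits the schedule.

Let $d_*=\gamma_*\to\infty$. Then $q_*=\gamma_*e^{-\gamma_*(1-t)}$ tends to a
unit mass at $t=1$. The function $\varphi_*(S_*)+S_*$ has logarithmic
derivative $-(\varphi_*'+1)$. So \eqref{eq:lambda_int} gives
$\lambda_*\to2a/(\varphi_*(S_*)+S_*)$ for a constant $a>0$, and
\[
a+w_*\longrightarrow a-\frac{2a\beta_*(S_*)}{1+\beta_*(S_*)}
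=a\,\frac{1-\beta_*(S_*)}{1+\beta_*(S_*)},
\]
locally uniformly on $[0,1)$. Fix $\gamma_*\ge2$ so large that $a+w_*$ fits the
schedule. By the proof of Lemma~\ref{lem:receivers}(i), one further receiver
approximates the constant $a$, so that $A$ fits the schedule. Finally,
$\dot q_1=-A$ does not involve $\kappa$, so $\omega=\kappa q_1+A$ fits the
schedule when $\kappa=\gamma_1$ is small.
\end{proof}

\begin{cor}\label{cor:rank}
Let $C$ be a positive square matrix. Consider all problems in which the
population mixes according to $C$ and the capacities are separate with
$\nu_i\le\gamma_i$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $C$ has rank one.
\item Every time-optimal control of every such problem is bang-bang with at
most one switch per group.
\item There is $N$ such that every such problem has a bang-bang time-optimal
control with at most $N$ switches per group.
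\end{enumerate}
\end{cor}

\begin{proof}
If $C$ has rank one, the $F_i$ are multiples of one function, and the factors
can be absorbed in the $\beta_i$. Theorem~\ref{thm:single} then gives (ii).
Clearly (ii) implies (iii), and (iii) implies (i) by
Theorem~\ref{thm:universal}(a).
\end{proof}

\begin{rem}
In class (c), the incidence of each group increases strictly with its
susceptible fraction and with prevalence, and recovery rates are constant.
Thus every group satisfies both conditions of \citet{PJK2026}. These
conditions give one switch for one group, but no bound for four groups, even
with separable mixing and slow vaccination.
\end{rem}

\subsection{Assortative mixing and small thresholds}

The preceding examples use a tuned threshold and very different recovery
rates. Neither is needed if two classes mix assortatively.

\begin{thm}\label{thm:assort}
Let $C$ be a positive matrix with $C_{11}C_{22}>C_{12}C_{21}$. For every
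schedule there is a population that mixes according to $C$, with
$\gamma_i=1$ and $\nu_i=\nu<1$ for all $i$, in which the schedule is forced
for every sufficiently small $\varepsilon>0$.
\end{thm}

\begin{proof}
We use the construction of Section~\ref{subsec:construction} with
$\alpha=\alpha'=2$, so that $\chi>1$. All $\gamma_i$ and all $I_i(0)$ equal
$1$. The receivers have constant rates and weight $1$, and lie in class $2$,
so $A=0$. Set
\[
\kappa:=\frac{2\chi}{\chi-1}>2,\qquad \rho:=\kappa-1,
\qquad\text{so that}\qquad \frac{\kappa}{\rho-1}=\chi .
\]
We multiply all costates by $e^T$ and write $y_i:=e^tI_i$.

\emph{Step 1: a model on the half line.} Take $\delta=0$, $T=\infty$ and no
vaccination. Then $I_1=e^{\rho t}$, $S_i=S_i(0)e^{-\beta_i\Lambda}$ for
$i\ne1$, and the receivers have $q_i=e^t$. Choosing the receivers amounts to
choosing a finitely supported positive measure $\mu$ on $(0,\infty)$ with
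$\sum_{i\ge2}\beta_iS_i(t)=\int\exp(-be^{\rho t})\,\mu(\de b)$. Given also a
number $p_0$, define, in accordance with \eqref{eq:const} and
\eqref{eq:limit},
\begin{equation}\label{eq:ideal}
\begin{gathered}
B(t)=-\int_t^\infty e^s\!\int\exp(-be^{\rho s})\,\mu(\de b)\,\de s,\qquad
q_1(t)=e^{-\rho t}\Bigl(p_0-\int_0^te^{\rho s}B\,\de s\Bigr),\\
\hat q(t)=\int_t^\infty e^{t-s}(\kappa q_1+\chi B)\,\de s .
\end{gathered}
\end{equation}
These formulas are linear in $(p_0,\mu)$. For a complex number $z$ with
$\operatorname{Re}z=1$, apply them to
\[
p_z:=\frac1{\rho-z},\qquad
\mu_z(\de b):=\frac{z\,b^{(1+z)/\rho-1}}{\Gamma((1+z)/\rho)}\,\de b .
\]
The result is
\[
B=-e^{-zt},\qquad q_1=\frac{e^{-zt}}{\rho-z},\qquad
\hat q=\Bigl(\frac{\kappa}{\rho-z}-\chi\Bigr)\frac{e^{-zt}}{1+z}.
\]
The last coefficient vanishes exactly when $z=1$. The pair $(p_1,\mu_1)$ is
positive, and each $|\mu_z|$ is a constant multiple of $\mu_1$.

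By the Weierstrass theorem there is a real trigonometric polynomial $h$ of
period $2$ and mean zero that fits the schedule. Add to $(p_1,\mu_1)$ a small
multiple $\eta$ of the real part of a suitable finite linear combination of
pairs $(p_z,\mu_z)$ with $z\ne1$. This gives $p_0>0$ and a positive measure
$\mu$ for which $\hat q=\eta e^{-t}h$.

The function $B_b$ generated by a unit mass at $b$ depends continuously on $b$
in the supremum norm on $[0,\infty)$, and
$\int\|B_b\|_\infty\,\mu(\de b)=|B(0)|<\infty$. So we can replace $\mu$ by a
finitely supported positive measure with an arbitrarily small uniform change
in $B$. With $p_0$ fixed, \eqref{eq:ideal} shows that the changes in $q_1$ and
$\hat q$ are uniformly small too. We thus fix finitely many receivers such
that $\hat q$ is bounded and fits the schedule. As in Lemma~\ref{lem:probe},
we then fix $\beta_0$ so large that
\[
\hat\sigma(t)=\int_t^\infty\beta_0S_0I_1\hat q\,\de s
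\]
fits the schedule. The function $B$ is now negative and decays faster than any
exponential. Hence $\bar p:=I_1q_1$ increases from $p_0>0$ to a finite
limit~$D$.

\emph{Step 2: bounds for the actual problem.} Give every group capacity
$\nu\in(0,1/2)$, and set $d_1:=De^{-\kappa/\nu}$ and $\hat d:=\nu$. The letter
$L$ denotes constants independent of $\nu$, $\delta$ and $\varepsilon$, which
may change from line to line.

The functions $y_i$ are increasing, and $\dot y_i=\beta_iS_iF_i(y)$ because
$F_i$ is linear. Under maximal vaccination $\beta_iS_i\le Le^{-\nu t}$, so
$y_i\le e^{L/\nu}$. An optimal control minimizes $\sum_id_iy_i(T)$. Along its
trajectory, therefore, $\delta y_0$ and the $y_i$ with $i\ge1$ are at most
$e^{L/\nu}$. This gives
\[
\beta_ie^tF_i(I(t))\le e^{L_0/\nu}\qquad\text{on }[0,T]
\]
for a constant $L_0$. Put $t_0:=L_0/\nu+\log(2/\nu)$. We claim that all $w_i$
are positive on $[t_0,T]$.

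Otherwise let $s\ge t_0$ be the largest time at which one of them vanishes. By
\eqref{eq:q}, each $e^{-t}q_i$ is positive and nonincreasing on $[s,T]$. Hence
$u_i=\nu$ there, and \eqref{eq:lambda_int} gives
\[
\lambda_i(s)\le e^{L_0/\nu}e^{-s}q_i(s)\int_s^Te^{-\nu(t-s)}\,\de t
\le\tfrac12q_i(s).
\]
Thus $w_i(s)>0$ for all $i$, a contradiction. It follows that $q_i>0$ and
$u_i=\nu$ on $[t_0,T]$ for all $i$. Since $\nu t_0\le L$, we obtain on $[0,T]$,
for all $i$,
\begin{equation}\label{eq:apriori}
\beta_iS_i(t)\le L\exp\Bigl(-\nu t-\beta_i\int_0^tF_i\Bigr),
\qquad\text{and hence}\qquad y_i(t)\le e^{L/\nu}.
\end{equation}

\emph{Step 3: the limit $\delta,\varepsilon\to0$.} Fix $\nu$, and take any
sequence of optimal controls with $\delta,\varepsilon\to0$. Then $T\to\infty$,
because the weighted prevalence is at least $d_1e^{-t}$. With
$\zeta_i:=e^{-t}q_i$ the adjoint system reads
\[
\dot\zeta_i=-\sum_k\beta_k\bigl(S_k\zeta_k-e^{-t}\sigma_k\bigr)\partial_iF_k,
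\qquad \dot\sigma_i=-\dot y_i\,\zeta_i .
\]
Divide the two variables of the probe by $\delta$. By \eqref{eq:apriori}, the
coefficients of the resulting linear system are $O(e^{-\nu t})$, uniformly
along the sequence, and its terminal values are fixed. Its solutions are thus
uniformly bounded and lie within $O(e^{-\nu t})$ of their terminal values.

Along a subsequence, the controls converge weakly-$*$, and the rescaled states
and costates converge locally uniformly. The limit solves the equations with
$\delta=0$ on $[0,\infty)$, satisfies \eqref{eq:apriori}, and takes the
terminal values at infinity. It has $u_1=\nu$ a.e.\ where $\sigma_1>0$. We
call it a \emph{limit extremal}.

\emph{Step 4: the limit $\nu\to0$.} For each $\nu$ take any limit extremal. We
show that its $\hat\sigma$ converges uniformly to that of Step~1. All limits
in this step are the corresponding functions of Step~1. The states converge
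locally uniformly because the controls tend to zero.

Let $a:=\log(\kappa/2)>0$. On $[0,a/\nu]$ we have $2\le X\le\kappa$, so
$\Lambda\ge e^t-1$ and $\Lambda\le y_1\le e^{\kappa t}$. By
\eqref{eq:apriori}, for $i\ne1$,
\[
(1+\Lambda)S_iy_1\le
\begin{cases}
L\exp(2\kappa t-\beta_ie^t),&t\le a/\nu,\\
L\exp(L/\nu-\beta_ie^{a/\nu}-\nu t),&t\ge a/\nu .
\end{cases}
\]
The first bound is integrable, and the integral of the second tends to zero.
Since $y_1\ge1$, the functions $S_i$, $S_iy_1$ and $\Lambda S_iy_1$ converge
in $L^1(0,\infty)$.

For a receiver, $q_i=e^t$, and $\sigma_i=\int_t^\infty\beta_iS_iy_1$ converges
uniformly. Also
$\int_0^\infty I_1\sigma_i=\int_0^\infty\beta_i\Lambda S_iy_1$ converges, so
$I_1\sigma_i$ converges in $L^1$ by Scheff\'e's lemma. Since
$B=\sum_{i\ge2}\beta_i(e^tS_i-\sigma_i)$, both $I_1B$ and $e^{-t}B$ converge
in $L^1$.

By \eqref{eq:limit}, the function $p:=I_1q_1$ satisfies $\dot p=-I_1B$, and
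\[
p(\infty)=d_1y_1(\infty)=De^{-\kappa/\nu}\exp\Bigl(\int_0^\infty X\,\de t\Bigr)
\ge D .
\]
Hence, uniformly in $t$,
\[
p=p(\infty)-D+\bar p+o(1)\ge p_0-o(1).
\]
For small $\nu$ we thus have $\sigma_1=\int_t^\infty Xp>0$. So
$u_1\equiv\nu$, $p(\infty)=D$, and $p\to\bar p$ uniformly.

Next, $X/y_1=-\frac{\de}{\de t}(1/y_1)$ converges pointwise, and its integral
$1-e^{-\kappa/\nu}$ tends to $1$. By Scheff\'e's lemma it converges in $L^1$.
Therefore
\[
e^{-t}\hat q(t)=\nu+\int_t^\infty\Bigl(\frac{Xp}{y_1}+\chi e^{-s}B\Bigr)\de s
\]
converges uniformly, and so does
$\hat\sigma(t)=\int_t^\infty\beta_0S_0y_1\,e^{-s}\hat q\,\de s$.

\emph{Conclusion.} By Steps~1 and~4 we can fix $\nu$ so that $\hat\sigma$ fits
the schedule for every limit extremal. By Step~3 there are then
$\delta_0,\varepsilon_0>0$ such that $T>1$ and $\hat\sigma$ fits the schedule
for every optimal control with $\delta\le\delta_0$ and
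$\varepsilon\le\varepsilon_0$. The population with $\delta=\delta_0$ has the
required property.
\end{proof}

\begin{rem}
The matrix in Theorem~\ref{thm:assort} may be a symmetric $2\times2$ matrix
arbitrarily close to the matrix of ones. In that theorem and in
Theorem~\ref{thm:universal}(a) and~(b), the number of groups depends on the
schedule. The examples use extreme parameters, and we make no claim about how
often repeated switching occurs in calibrated models.
\end{rem}

\section{Conclusion}

Waiting and then vaccinating at capacity is not special to planar models.
Under (H1)--(H3) and with separate capacities, every time-optimal control has
this form in each group. With constant rates, proportionate mixing, a common
recovery rate and equal capacities not exceeding it, the most connected group
starts last. This order comes from the objective, which rewards early
depletion of susceptibles by infection and ignores the number of cases. It
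should not be read as advice on vaccine priority.

For constant rates and vaccination no faster than recovery, rank one is
exactly the condition on a positive mixing matrix that guarantees a single
switch per group in all populations. Every other positive matrix admits
arbitrary finite schedules. Two questions remain open. One is whether, for
constant rates and a nonseparable matrix, the number of switches is bounded in
terms of the number of groups. The other is how a shared capacity should be
divided among the groups after their opening times.

\end{document}
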